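# Tracking a Minimizer With Unknown Linear Dynamics From Gradients: A Data-Rate Theorem That Is Sharp in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the forgetting-factor regret of online convex optimization when the minimizer is driven by an unknown matrix $A$. The losses are smooth and strongly convex on $\mathbb R^d$ with condition number $\kappa$ and are otherwise arbitrary. One gradient is observed per round. If the minimal polynomial of $A$ and a norm bound are known, tracking is possible when the Mahler measure of that polynomial is below $(\kappa+1)/(\kappa-1)$. For $d\ge8$, we prove a converse within a factor $e^\delta$, where $\delta=O(d^{-1}\log d)$ for fixed $\kappa$. Above that level, an arbitrarily small random change of basis makes every algorithm diverge exponentially from a suitable noise-free trajectory, on quadratics with i.i.d. Hessians. If only $\|A\|\le a$ is known, a switched least-squares algorithm bounds the regret with forgetting factor $\rho$ by a multiple of the discounted disturbance energy whenever $(a/\sqrt\rho)^{d+1}<(\kappa+1)/(\kappa-1)$. For $d\ge8$, no deterministic algorithm does so when this inequality fails by more than the factor $e^\delta$.**

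***Index Terms*—Adaptive tracking, data-rate theorem, forgetting-factor regret, Mahler measure, online convex optimization.**

## I. Introduction

In online convex optimization (OCO), an algorithm plays a point $x_t$, incurs a convex loss $f_t(x_t)$, and receives feedback about $f_t$ [2]. In target tracking and control, the current decision must be good, and a small cumulative regret does not ensure this. Liu, Zhao, and Yin [1] therefore proposed the forgetting-factor regret

$$\mathrm{regret}_T^F=\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t)-f_t(x_t^*)\big)\tag{1}$$

where $x_t^*$ minimizes $f_t$. For $\rho\in(0,1)$, it tends to zero exactly when $f_T(x_T)-f_T(x_T^*)$ does. They gave sufficient conditions for this to happen with slowly varying losses. They also considered the model

$$x_t^*=Ax_{t-1}^*+\xi_t\tag{2}$$

with an *unknown* matrix satisfying $\|A\|\le1$. Their vanishing-regret result for this model [1, Th. 5] requires $(A-\rho_0I)x_{t-1}^*+\xi_t$ to be $o(1/t)$ in mean, where $\rho_0$ is a scalar parameter of their algorithm.

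*Example:* Let $A$ rotate the plane by a right angle, and let $x_t^*$ move on the unit circle without disturbance. The motion is perfectly regular. Yet neither $x_t^*-x_{t-1}^*$ nor $(A-\rho_0I)x_t^*$ tends to zero, so none of these sufficient conditions applies.

This raises three questions. Which dynamics can be tracked from gradients at all? How small a forgetting factor can be attained? What is the cost of not knowing $A$?

Regret bounds for given nonexpansive dynamics appear in [3] and [4]. Algorithms containing an internal model of the motion are developed in [5] and [6]. Limits on their convergence rates are derived in [7] and [8] for linear time-invariant algorithms. Such limits leave open what a nonlinear or adaptive algorithm can do.

In control, data-rate theorems compare the capacity of a channel with the product of the unstable eigenvalues of a given system matrix [9], [10]. Recent versions treat general sensors [13] and bit-constrained tracking [14]. The same product determines the coarsest logarithmic quantizer and the largest sector bound for quadratic stabilization [11], [12]. The closest converse to ours is that of Ding *et al.* [15], who show that a sufficiently unstable known scalar system cannot be stabilized from observations with multiplicative noise. The general question of how much uncertainty feedback can handle was studied by Xie and Guo [16].

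We answer the three questions, sharply in high dimension, for unconstrained problems with smooth and strongly convex losses. (The feasible set in [1] is compact, and [1, Th. 5] does not assume smoothness.) Let $\kappa>1$ be the condition number, and put

$$q=\frac{\kappa-1}{\kappa+1},\qquad \delta=\frac{3\log d+\log\big(3+\log(\kappa/q)\big)+10}{d}.\tag{3}$$

For a monic polynomial $p$ with roots $\lambda_i$, counted with multiplicity, define

$$M_\rho(p)=\prod_i\max\{1,|\lambda_i|/\sqrt\rho\}.\tag{4}$$

Thus $M_1(p)$ is the Mahler measure of $p$. We write $M_\rho(A)$ when $p$ is the *minimal* polynomial of $A$.

This article makes three contributions.

1) We prove a converse for all algorithms, including randomized ones. For $d\ge8$, if $M_1(A)>e^\delta/q$, then arbitrarily small uncertainty about the basis in which $A$ acts can force exponential divergence (Theorem 3). A classical linear filter succeeds when the minimal polynomial is known and $M_1(A)<1/q$ (Theorem 1).

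2) We construct an algorithm that needs no model of $A$ beyond bounds on its norm and Mahler measure (Theorem 2). For the class $\|A\|\le a$, it attains the forgetting factor $\rho$ whenever $(a/\sqrt\rho)^{d+1}<1/q$.

3) For $d\ge8$, we prove that this last condition is necessary for a deterministic guarantee, up to the factor $e^\delta$ (Theorem 4). For a known matrix the corresponding condition is $a/\sqrt\rho<1/q$. In high dimension, ignorance of $A$ therefore divides the tolerable growth exponent by about $d+1$.

Section II formulates the problem and proves these results. Section III evaluates them on two examples, and Section IV concludes. Three auxiliary lemmas are collected in the Appendix.

*Notation:* We use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $|K|$ for the volume of a set $K$. Logarithms are natural. Sequences vanish for $t\le0$, and $\|v\|_T=(\sum_{t\le T}\|v_t\|^2)^{1/2}$. The tracking error is $e_t=x_t-x_t^*$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

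## II. Limits of Tracking Under the Forgetting-Factor Regret

We work under the following conditions.

A1) Each $f_t:\mathbb R^d\to\mathbb R$ is $\sigma$-strongly convex and $L$-smooth, where $0<\sigma<L$ and $\kappa=L/\sigma$.

A2) The minimizers satisfy (2) for $t\ge1$, with $x_0^*=0$. Thus $\xi_1=x_1^*$ is the initial condition.

A3) After playing $x_t$, the algorithm observes only $g_t=\nabla f_t(x_t)+\epsilon_t$.

An algorithm chooses $x_t$ as a Borel function of $g_1,\dots,g_{t-1}$. A randomized algorithm may also use an independent seed.

*Definition 1:* Let $\rho\in(0,1]$. A set $\mathcal K\subset\mathbb R^{d\times d}$ is *$\rho$-trackable* if there are a deterministic algorithm and a constant $C$ such that

$$\mathrm{regret}_T^F\le C\sum_{t=1}^T\rho^{T-t}\big(\|\xi_t\|^2+\|\epsilon_t\|^2\big)\tag{5}$$

for all $T$, all $A\in\mathcal K$, and all losses and disturbances satisfying A1)–A3). The algorithm and $C$ may depend on $\mathcal K,\sigma,L$, and $\rho$.

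For $\rho<1$, (5) gives bounded regret under bounded disturbances, and $\mathrm{regret}_T^F\to0$ under vanishing disturbances. Without disturbances, the loss gap is $O(\rho^T)$. Since (5) holds pathwise, it also holds in expectation for random disturbances.

### A. Tracking With a Known Annihilating Polynomial

We first reduce tracking to forecasting. Let $\alpha=(\sigma+L)/(2\sigma L)$, and define the observable sequences

$$\hat c_t=\rho^{-t/2}x_t,\qquad c_t=\rho^{-t/2}(x_t-\alpha g_t),\qquad \nu_t=c_t-\hat c_t.$$

Choosing $x_t$ amounts to choosing a forecast $\hat c_t$ of $c_t$. Put $\bar A=A/\sqrt\rho$, $\bar\xi_t=\rho^{-t/2}\xi_t$, $\bar\epsilon_t=\rho^{-t/2}\epsilon_t$, and

$$w_t=c_t-\rho^{-t/2}x_t^*,\qquad N_T=\|\nu\|_T,\qquad D_T=\|\bar\xi\|_T+2\alpha\|\bar\epsilon\|_T.$$

With the delay operator $(zv)_t=v_{t-1}$, A2) becomes

$$(I-\bar Az)c=(I-\bar Az)w+\bar\xi.\tag{6}$$

*Lemma 1:* Under A1)–A3),

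$$\|w_t\|\le q\|\nu_t\|+2\alpha\|\bar\epsilon_t\|,\qquad \|w\|_T\le qN_T+D_T.\tag{7}$$

Moreover, a bound $N_T\le CD_T$ implies (5).

*Proof:* Since $\alpha^2-1/(\sigma L)=q^2\alpha^2$, completing the square in Lemma A1 gives

$$\|e_t-\alpha\nabla f_t(x_t)\|\le q\alpha\|\nabla f_t(x_t)\|.$$

Substituting $\nabla f_t(x_t)=g_t-\epsilon_t$ proves (7). Also, $\rho^{-t/2}e_t=w_t-\nu_t$. Smoothness therefore gives $\mathrm{regret}_T^F\le\frac L2\rho^T(2N_T+D_T)^2$, which proves the last claim. ■

A *filter* is a power series $P=\sum_{k\ge0}P_kz^k$, acting by $(Pv)_t=\sum_kP_kv_{t-k}$. It is *monic* if $P_0=I$. Its gain $\|P\|$ is the least constant for which $\|Pv\|_T\le\|P\|\|v\|_T$ for all $v$ and $T$. The gain is at most $|P|_1=\sum_k\|P_k\|$. A scalar filter $H=\sum_kh_kz^k$ commutes with every filter, and applying it to an impulse shows that $\sum_kh_k^2\le\|H\|^2$.

*Lemma 2:* For $n\ge1$, $\bar a\ge1$, and $\eta>0$, there is a constant $\Gamma=\Gamma(n,\bar a,\eta)$ such that the following hold for every real square matrix $B$ with $\|B\|\le\bar a$.

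a) There is a real monic filter $P$ with $|P|_1\le\Gamma$ and $\|P(I-Bz)\|\le(1+\eta)\bar a$.

b) Let $p$ be a real monic polynomial of degree at most $n$, with roots of modulus at most $\bar a$ and $p(B)=0$. There is a real monic filter $Q$ with $|Q|_1\le\Gamma$ such that $H=Q(I-Bz)$ is scalar, depends only on $p,n,\eta$, and satisfies $\|H\|\le(1+\eta)M_1(p)$.

*Proof:* Let $b>1$ and $\|B\|\le b$, and put $Z=Bz/b$. Expanding the squares gives

$$b^2\|v-Zv/b\|_T^2-\|v-bZv\|_T^2=(b^2-1)\big(\|v\|_T^2-\|Zv\|_T^2\big)\ge0.$$

Hence

$$\big\|(I-Bz/b^2)^{-1}(I-Bz)\big\|\le b,\qquad \big|(I-Bz/b^2)^{-1}\big|_1\le\frac b{b-1}.\tag{8}$$

Taking $b=(1+\eta)\bar a$ proves a).

The bounds (8) also hold for complex scalars. For each root $\lambda_i$ of $p$, let $b_i=(1+\eta)^{1/n}\max\{1,|\lambda_i|\}$, and set

$$H=\prod_i\frac{1-\lambda_iz}{1-\lambda_iz/b_i^2},\qquad Q=H(I-Bz)^{-1}.$$

These filters are real because nonreal roots occur in conjugate pairs. The gain bound follows from (8). For $k\ge\deg p$, the coefficient of $z^k$ in $(I-Bz)^{-1}\prod_i(1-\lambda_iz)$ is $B^{k-\deg p}p(B)=0$. The other coefficients are bounded in terms of $n$ and $\bar a$. Together with (8), this bounds $|Q|_1$. ■

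---

**Algorithm 1:** Internal-Model Tracker.

**Initialization:** A monic scalar filter $H=\sum_kh_kz^k$.

**For** $t=1,2,\dots$,

play $x_t=-\rho^{t/2}\sum_{k\ge1}h_kc_{t-k}$, observe $g_t$, and form $c_t$;

**end**

---

*Theorem 1:* Let $p$ be a real monic polynomial with $qM_\rho(p)<1$, and let $a>0$. Then $\{A:\|A\|\le a,\ p(A)=0\}$ is $\rho$-trackable by Algorithm 1, with a constant independent of $d$.

Theorem 1 is the classical sector-bound design [11], [12] in the present setting. We include its short proof because the same filter drives the analysis of unknown dynamics.

*Proof:* Apply Lemma 2b) to $\bar A$ and the polynomial with roots $\lambda_i/\sqrt\rho$. Take $\bar a$ large enough, and $\eta$ so small that $q\|H\|<1$. Applying $Q$ to (6) gives

$$Hc=Hw+Q\bar\xi.\tag{9}$$

Algorithm 1 makes $\nu=Hc$. By (7), $N_T\le\|H\|(qN_T+D_T)+\Gamma D_T$. Lemma 1 completes the proof. ■

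*Remark 1:* If $A$ itself is known, the same argument applies to the matrix filter $P(I-\bar Az)$ of Lemma 2a). Hence $\{A\}$ is $\rho$-trackable whenever $q\|A\|<\sqrt\rho$.

### B. Tracking With Unknown Dynamics

Let $\mathcal K$ be a nonempty bounded set of matrices, and put

$$\bar a=\max\Big\{1,\ \sup_{A\in\mathcal K}\|A\|/\sqrt\rho\Big\},\qquad \bar M=\sup_{A\in\mathcal K}M_\rho(A).$$

Suppose that

$$q\,\bar M\min\{\bar a,\bar M\}<1.\tag{10}$$

Set $\mu=(1+\eta)\bar M$, $b=(1+\eta)\min\{\bar a,\bar M\}$, and $\Gamma=\Gamma(d,\bar a,\eta)$. Choose first $\eta>0$ and then $\omega>0$ so small that

$$\gamma:=q\mu(b+3\omega\Gamma)<1.\tag{11}$$

Cover $\mathcal K/\sqrt\rho$ by finitely many *cells* $\mathcal B_j=\{F:\|F-B_j\|\le\omega\}$, $j=1,\dots,m$, with centers in $\mathcal K/\sqrt\rho$. One of the two parts of Lemma 2 supplies a monic filter $P^j$ with $|P^j|_1\le\Gamma$ and $\|P^j(I-B_jz)\|\le b$.

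For $F\in\mathcal B_j$, define the residual sequence

$$r^j(F)=P^j(I-Fz)c.$$

It is affine in $F$. The filter is monic, so $r_t^j(F)=c_t-\hat c_t^{\,j}(F)$, where $\hat c_t^{\,j}(F)$ depends only on $F$ and $c_1,\dots,c_{t-1}$. Let

$$J_t^j=\min_{F\in\mathcal B_j}\|r^j(F)\|_t\tag{12}$$

and let $F_t^j$ be the minimizer of least Frobenius norm. In the original variables, (12) is a convex least-squares problem with forgetting factor $\rho$.

---

**Algorithm 2:** Switched Least-Squares Tracker.

**Initialization:** The cells and filters above, $j=1$, and $\tau=0$.

**For** $t=1,2,\dots$,

play $x_t=\rho^{t/2}\hat c_t^{\,j}(F_{t-1}^j)$, observe $g_t$, and form $c_t$ and $N_t$;

if $(1-\gamma)N_t>2N_\tau$, set $\tau=t$ and replace $j$ by the first index $i$ among $j+1,\dots,j+m$ (modulo $m$) for which

$$J_t^i\le\max\Big\{N_t,\ \min_lJ_t^l\Big\};\tag{13}$$

**end**

---

*Theorem 2:* In every dimension, a bounded set $\mathcal K$ satisfying (10) is $\rho$-trackable by Algorithm 2. In particular, $\mathcal K_a=\{A:\|A\|\le a\}$ is $\rho$-trackable if

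$$(a/\sqrt\rho)^{d+1}<\frac{\kappa+1}{\kappa-1}.\tag{14}$$

The algorithm never computes the filter $H$ of the true matrix. The key observation is that $H$ nearly annihilates the difference between any two residual sequences from one cell. Consequently, least squares predicts within a factor of about $\|H\|$ of the best fit in that cell.

*Proof:* Fix $A\in\mathcal K$ and a cell $j^*$ containing $\bar A$. Take $H$ and $Q$ from Lemma 2b) for the minimal polynomial of $\bar A$. Then $\|H\|\le\mu$, and (9) gives

$$\|Hc\|_T\le\mu\|w\|_T+\Gamma D_T.\tag{15}$$

All constants below are uniform over $A\in\mathcal K$, the losses, and the disturbances.

*Step 1: The fit in the correct cell.* Write $P=P^{j^*}$ and $B=B_{j^*}$. By (6),

$$r^{j^*}(\bar A)=P(I-Bz)w-P(\bar A-B)zw+P\bar\xi.$$

Therefore, whichever cells have been used,

$$J_T^{j^*}\le(b+\omega\Gamma)\|w\|_T+\Gamma D_T\le\gamma N_T+CD_T.\tag{16}$$

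*Step 2: Prediction errors in the correct cell.* Suppose that $j^*$ is used in rounds $\tau+1,\dots,T$, and omit its superscript. Fix one such round $t$, and define the sequence

$$y=r(F_{t-1})-r(F_t)=P(F_t-F_{t-1})zc.$$

On rounds $1,\dots,t-1$, the sequence $r(F_{t-1})$ is the point of least norm in a convex set containing $r(F_t)$. Hence $\|r(F_t)\|_{t-1}^2\ge J_{t-1}^2+\|y\|_{t-1}^2$, and so

$$J_t^2-J_{t-1}^2\ge\|r_t(F_t)\|^2+\|y\|_{t-1}^2.\tag{17}$$

On the other hand,

$$\nu_t=r_t(F_{t-1})=r_t(F_t)-\sum_{k\ge1}h_ky_{t-k}+(Hy)_t.\tag{18}$$

Since $H$ is scalar, $Hy=P(F_t-F_{t-1})zHc$. It follows that

$$\|(Hy)_t\|\le\chi_t:=2\omega\sum_{k\ge0}\|P_k\|\,\|(Hc)_{t-1-k}\|.$$

Young's convolution inequality gives $\|\chi\|_T\le2\omega\Gamma\|Hc\|_T$. Apply the Cauchy–Schwarz inequality to (18), using (17), $h_0=1$, and $\sum_kh_k^2\le\mu^2$. This yields

$$\|\nu_t\|\le\mu\big(J_t^2-J_{t-1}^2\big)^{1/2}+\chi_t.$$

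Take the Euclidean norm over $\tau<t\le T$. By (15), (16), (7), and (11),

$$\begin{aligned}N_T&\le N_\tau+\mu J_T+2\omega\Gamma\|Hc\|_T\\&\le N_\tau+\mu(b+3\omega\Gamma)\|w\|_T+CD_T\\&\le N_\tau+\gamma N_T+CD_T.\end{aligned}\tag{19}$$

*Step 3: One round in an arbitrary cell.* Suppose that cell $j$ is used in round $t$. Put $F=F_{t-1}^j$ and $r=r^j(F)$, so that $r_t=\nu_t$ and $\|r\|_{t-1}=J_{t-1}^j$. By (9),

$$Hr=P^j(I-Fz)Hw+P^j(I-Fz)Q\bar\xi.$$

The filters acting on $r$, $w$, and $\bar\xi$ are monic, and their $|\cdot|_1$ norms are bounded. Evaluating at time $t$ gives

$$\|\nu_t-w_t\|\le C\big(J_{t-1}^j+\|w\|_{t-1}+D_t\big).$$

Since $q<1$, (7) now implies

$$\|\nu_t\|\le C\big(J_{t-1}^j+N_{t-1}+D_t\big).\tag{20}$$

*Step 4: Switching.* Let $0=\tau_0<\tau_1<\cdots$ be the successive values of $\tau$. Consider a round $t$ that uses the cell $j$ selected at time $\tau_i$. The switching rule ensures $N_{t-1}\le2N_{\tau_i}/(1-\gamma)$. By (13) and (16), $J_{\tau_i}^j\le N_{\tau_i}+CD_{\tau_i}$.

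In every round $s$ that uses $j$, evaluating (12) at $F_{s-1}^j$ shows that $(J_s^j)^2\le(J_{s-1}^j)^2+\|\nu_s\|^2$. Hence $J_{t-1}^j\le J_{\tau_i}^j+N_{t-1}$, and (20) gives

$$N_t\le C(N_{\tau_i}+D_t).\tag{21}$$

Call a switching time $t$ *good* if the algorithm leaves or skips $j^*$ at that time. If it leaves $j^*$, then (19) and the switching rule give $N_t\le CD_t$. If it skips $j^*$, then $N_t<J_t^{j^*}$, and (16) gives the same conclusion. Time $0$ also satisfies this bound and is counted as good.

Each switch advances the cyclic index by at least one position. Thus, among any $m$ consecutive switches, at least one is good. Starting from the last good time before $T$ and applying (21) at most $m$ times gives $N_T\le CD_T$. Lemma 1 proves (5).

Finally, $\bar M\le\bar a^d$ for $\mathcal K_a$, so (14) implies (10). ■

### C. The Information Carried by One Gradient

The converses use quadratic losses with i.i.d. Hessians. Let $d\ge8$. Draw $s\in(0,1)$ with density $d\,s^{d-1}$, and put

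$$\vartheta=\frac{1-qs}2,\qquad \ell=2+\lceil(d-4)\vartheta\rceil.$$

Since $0<\vartheta\le1/2$,

$$\ell-2\ge(d-4)\vartheta>0,\qquad d-\ell-2\ge(d-6)(1-\vartheta)>0.\tag{22}$$

Given $s$, let $\Pi$ be a uniformly random orthogonal projection of rank $\ell$, and set

$$G=\tfrac{L+\sigma}2\big(I+qs(2\Pi-I)\big).$$

Then $\sigma I\prec G\prec LI$. With independent copies $G_t$ of $G$, take

$$f_t(x)=\tfrac12(x-x_t^*)^\top G_t(x-x_t^*),\qquad \epsilon_t=0.\tag{23}$$

*Lemma 3:* Let $d\ge8$, and let $\Theta\subset\mathbb R^n$ be a convex body with $n\le2d^2$. Let $\theta$ be uniform on $\Theta$, with $\theta$, $\{G_t\}$, and the algorithm's seed independent. Suppose that $x_t^*=U_t(\theta)$, where the nonconstant affine map $U_t$ is a Borel function of the seed and $g_1,\dots,g_{t-1}$. For the losses (23), define

$$\Theta_T=\big\{\theta'\in\Theta:\ \|x_t-U_t(\theta')\|\le\|g_t\|/\sigma\ \text{ for } 1\le t\le T\big\}.$$

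Then every algorithm satisfies, almost surely,

$$\limsup_{T\to\infty}\frac1T\log\frac{|\Theta|}{|\Theta_T|}\le d\Big(\log\frac1q+\delta\Big).\tag{24}$$

In this sense, an exact gradient supplies at most about $\log(1/q)$ nats per coordinate. Treating an oracle as a channel is a known approach [20]. The difficulty here, as in [15], is that the observation also reveals the scale of the error, which has an unbounded range. We use convexity to charge each unexpectedly small gradient to a loss of volume.

*Proof:* Condition on the seed.

*Step 1: The density of a gradient.* Fix $e\ne0$, and put $\beta=\|\Pi e\|^2/\|e\|^2$. The unit vector $v=(2\Pi-I)e/\|e\|$ satisfies $\langle v,e/\|e\|\rangle=2\beta-1$. Given $s$, its law is invariant under all orthogonal maps fixing $e$, and $\beta$ has the law $\mathrm{Beta}(\ell/2,(d-\ell)/2)$. By (22) and Lemma A2, this law has density at most $d$.

If $v$ were uniform on the sphere, the density of $\beta$ would be $[4\beta(1-\beta)]^{(d-3)/2}$ times a normalizing constant that is at least one. Hence, given $s$, the density of $v$ relative to the uniform law is at most $d[4\beta(1-\beta)]^{-d/2}$. By the choice of the law of $s$, the same bound holds for the density of $sv$ relative to the uniform law on the unit ball.

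Write $\bar L=(L+\sigma)/2$, and let $\Omega_d$ be the volume of that ball. The gradient $g=Ge=\bar L(e+q\|e\|sv)$ satisfies

$$\|g\|^2=\bar L^2\|e\|^2\,4\beta(1-\beta)Z,\qquad Z=\frac{\vartheta^2}{\beta}+\frac{(1-\vartheta)^2}{1-\beta}.$$

Its Lebesgue density $\phi(g\mid e)$ therefore obeys

$$\phi(g\mid e)\le\frac{d\,[4\beta(1-\beta)]^{-d/2}}{\Omega_d(q\bar L\|e\|)^d}=\frac{d\,Z^{d/2}}{\Omega_d\,q^d\|g\|^d}.\tag{25}$$

Lemma A2 and (22) give

$$\mathbb E[Z\mid s]=(d-2)\Big(\frac{\vartheta^2}{\ell-2}+\frac{(1-\vartheta)^2}{d-\ell-2}\Big)\le\frac{d-2}{d-6}.\tag{26}$$

By induction, $e_t\ne0$ almost surely. Indeed, if the earlier errors are nonzero almost surely, then $(\theta,g_1,\dots,g_{t-1})$ has a density. For each fixed history, the set $\{\theta:U_t(\theta)=x_t\}$ has volume zero.

The law of $Z$ does not depend on $e$, so its values $Z_t$ in successive rounds are i.i.d. The strong law of large numbers, (26), and $\log Z\le Z-1$ yield

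$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\frac d2\log Z_t\le\frac{2d}{d-6}\le8\quad\text{a.s.}\tag{27}$$

*Step 2: A change of measure.* Each $\Theta_t$ is compact and convex. Almost surely it contains a neighborhood of $\theta$, because the Hessians exceed $\sigma I$. Put

$$V_t=\log\frac{|\Theta|}{|\Theta_t|},\qquad R_t=\max_{\theta'\in\Theta_{t-1}}\|x_t-U_t(\theta')\|,\qquad Y_t=\log\frac{LR_t}{\|g_t\|}.$$

Then $Y_t\ge0$ almost surely. On histories with $|\Theta_{t-1}|=0$, set $R_t=1$.

Let $W=d(3+\log(\kappa/q))$. Consider the reference law under which, given the past, $g_t$ has a uniform direction and $Y_t$ is an independent exponential variable with mean $W$. Its density is

$$\pi_t(g_t)=\frac{e^{-Y_t/W}}{W\,d\,\Omega_d\|g_t\|^d}\qquad(Y_t\ge0).$$

For a given history, this density does not depend on $\theta$. Let $\Lambda_T=\prod_{t\le T}\phi(g_t\mid e_t)/\pi_t(g_t)$. Since $\theta\in\Theta_T$ almost surely,

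$$\mathbb E\Big[\frac{e^{V_T}}{\Lambda_T}\Big]\le\int_{\{|\Theta_T|>0\}}\Big(\frac1{|\Theta_T|}\int_{\Theta_T}\mathrm d\theta\Big)\prod_{t\le T}\pi_t(g_t)\,\mathrm dg_1\cdots\mathrm dg_T\le1.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $V_T\le\log\Lambda_T+2\log T$ for all large $T$. Combining this with (25) and (27) gives

$$V_T\le T(I_0+\log W)+\frac1W\sum_{t\le T}Y_t+o(T)\tag{28}$$

where $I_0=d\log(1/q)+2\log d+8$.

*Step 3: The cost of the scale.* Apply Lemma A3 to $\Theta_{t-1}$ with the radius $\|g_t\|/\sigma=\kappa R_te^{-Y_t}$. It gives $|\Theta_t|\le2n\kappa e^{-Y_t}|\Theta_{t-1}|$. Consequently,

$$\sum_{t\le T}Y_t\le V_T+T\log(2n\kappa).\tag{29}$$

For $d\ge8$ and $n\le2d^2$, we have $W\ge I_0+\log(2n\kappa)$ and $W\ge24$. Substituting (29) into (28) yields

$$\limsup_{T\to\infty}\frac{V_T}T\le I_0+\log W+\frac{I_0+\log W+\log(2n\kappa)}{W-1}\le I_0+\log W+2.$$

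The last expression equals $d(\log(1/q)+\delta)$. ■

### D. Converse Theorems

*Theorem 3:* Let $d\ge8$, $\rho\in(0,1]$, and $\omega\in(0,1)$. Suppose that $A_0\in\mathbb R^{d\times d}$ satisfies $qM_\rho(A_0)>e^\delta$. Then there is a vector $v_1$ with the following property. Draw $S$ uniformly from $\{S:\|S-I\|\le\omega\}$, independently of $\{G_t\}$, and let

$$A=SA_0S^{-1},\qquad x_1^*=Sv_1,\qquad \xi_t=0\quad(t\ge2).$$

On the losses (23), every algorithm, randomized or not, satisfies almost surely

$$\liminf_{T\to\infty}\frac1T\log\Big(\rho^{-T}\max_{T-d<t\le T}\big(f_t(x_t)-f_t(x_t^*)\big)\Big)\ge\frac2d\Big(\log\big(qM_\rho(A_0)\big)-\delta\Big)>0.\tag{30}$$

In particular, no set containing all these matrices $A$ is $\rho$-trackable.

The losses in Theorem 3 are drawn before play begins, and the algorithm may know $A_0$, $v_1$, and all the distributions. If $qM_1(A_0)>e^\delta$, then (30) with $\rho=1$ shows that the regret (1) diverges exponentially for every forgetting factor.

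*Proof:* Let $p_+$ be the real factor of the minimal polynomial of $A_0$ that collects the roots of modulus greater than $\sqrt\rho$. Its degree $k$ satisfies $1\le k\le d$.

By the rational canonical form, some real vector has the minimal polynomial of $A_0$ as its annihilating polynomial of least degree. Applying the complementary factor to this vector gives a vector $v_1$ for which that polynomial is $p_+$.

Put $v_t=A_0^{t-1}v_1$. Any $k$ consecutive vectors $v_t$ form a basis of the same invariant subspace $E$. In orthonormal coordinates on $E$,

$$\big|\det[v_{T-k+1},\dots,v_T]\big|=C\big(\rho^{k/2}M_\rho(A_0)\big)^T\tag{31}$$

with $C>0$. We have $x_t^*=Sv_t$, so Lemma 3 applies with $\theta=S$ and $U_t(S)=Sv_t$.

Let $m_T=\max_{T-k<t\le T}\|e_t\|$. If $S'\in\Theta_T$, then $\|S'v_t-x_t\|\le\kappa m_T$ for these $k$ rounds. The linear map from the restriction $S'|_E$ to these $k$ images has a Jacobian equal to the $d$th power of (31). The restriction $S'|_{E^\perp}$ ranges over a bounded set. Therefore,

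$$|\Theta_T|\le C\,m_T^{dk}\big(\rho^{k/2}M_\rho(A_0)\big)^{-dT}.$$

Comparing this with (24) gives

$$\liminf_{T\to\infty}\frac1T\log\big(\rho^{-T/2}m_T\big)\ge\frac{\log(qM_\rho(A_0))-\delta}k.$$

Now (30) follows from $f_t(x_t)-f_t(x_t^*)\ge\frac\sigma2\|e_t\|^2$ and $k\le d$. Finally, (5) would keep $\rho^{-t}(f_t(x_t)-f_t(x_t^*))$ bounded on these instances, contrary to (30). ■

Theorem 3 keeps the spectrum fixed. Letting the spectrum vary as well produces the exponent $d+1$ in (14).

*Theorem 4:* Let $d\ge8$ and $\rho\in(0,1]$. If $\mathcal K_a=\{A:\|A\|\le a\}$ is $\rho$-trackable, then

$$(a/\sqrt\rho)^{d+1}\le e^\delta\,\frac{\kappa+1}{\kappa-1}.\tag{32}$$

A noise-free trajectory is not affine in $(x_1^*,A)$, so Lemma 3 does not apply to it. We use a small disturbance, proportional to the algorithm's own error, to make the trajectory affine in these parameters.

*Proof:* We may assume $a>\sqrt\rho$. Fix an algorithm satisfying (5) and a number $a'\in(\sqrt\rho,a)$. Let $B$ be $a'$ times the cyclic shift matrix, and let $v$ be the first coordinate vector. For a small $\omega>0$, draw $\theta=(x_1^*,\Delta)$ uniformly from

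$$\Theta=\{(x,\Delta):\|x-v\|\le\omega,\ \|\Delta\|\le\omega\}\subset\mathbb R^{d+d^2}.$$

Use the losses (23), with minimizers

$$x_{t+1}^*=Bx_t^*+\Delta x_t.\tag{33}$$

For each fixed history, $x_t^*=U_t(\theta)$ is affine in $\theta$. It is nonconstant because $B$ is invertible. Thus Lemma 3 applies.

Equation (33) is the model (2) with $A=B+\Delta$ and $\xi_{t+1}=\Delta e_t$. For small $\omega$ we have $A\in\mathcal K_a$, and (5) gives

$$\frac\sigma2\sum_{t\le T}\rho^{-t}\|e_t\|^2\le\frac C\rho\Big((1+\omega)^2+\omega^2\sum_{t<T}\rho^{-t}\|e_t\|^2\Big).$$

For all sufficiently small $\omega$, the last sum can be absorbed on the left. Hence

$$\|e_t\|\le C_1\rho^{t/2},\qquad\|\xi_{t+1}\|\le\omega C_1\rho^{t/2}\tag{34}$$

with $C_1$ independent of $\omega$.

Since $\|A^{-1}\|\le(a'-\omega)^{-1}$ and $a'>\sqrt\rho$, (34) implies

$$A^{-(t-1)}x_t\longrightarrow\zeta:=\sum_{s\ge1}A^{-(s-1)}\xi_s=v+O(\omega).$$

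Put $X_T=[x_{T-d},\dots,x_{T-1}]$. Then $A^{-(T-d-1)}X_T$ converges to $[\zeta,A\zeta,\dots,A^{d-1}\zeta]$. For small $\omega$ this limit is nonsingular, because $[v,Bv,\dots,B^{d-1}v]$ is. Therefore, for all large $T$,

$$|\det X_T|\ge(a'-\omega)^{dT}/C.\tag{35}$$

Now let $\theta'=(x',\Delta')\in\Theta_T$. By (34), $\|U_t(\theta')-x_t\|\le\kappa C_1\rho^{t/2}$ for $t\le T$. Since $\Delta'x_t=U_{t+1}(\theta')-BU_t(\theta')$, the matrix $\Delta'X_T$ lies within $C\rho^{T/2}$ of a matrix determined by the history. Thus $\Delta'$ lies in a set of volume at most $C\rho^{d^2T/2}|\det X_T|^{-d}$.

For each fixed $\Delta'$, the constraint at time $T$ confines $B^{T-1}x'$ to a ball of radius $C\rho^{T/2}$. Fubini's theorem and (35) give

$$|\Theta_T|\le C\Big(\frac{\sqrt\rho}{a'-\omega}\Big)^{d(d+1)T}.$$

By (24), $((a'-\omega)/\sqrt\rho)^{d+1}\le e^\delta/q$. Letting $\omega\downarrow0$ and then $a'\uparrow a$ proves (32). ■

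Let $a^*$ be the supremum of all $a$ for which $\mathcal K_a$ is $\rho$-trackable with some $\rho<1$. Let $\rho^*$ be the infimum of all $\rho$ for which $\mathcal K_1$, the class of matrices considered in [1], is $\rho$-trackable. Theorems 2 and 4 immediately give the following.

*Corollary 1:* For $d\ge8$, both $(a^*)^{d+1}$ and $(\rho^*)^{-(d+1)/2}$ lie in $[1/q,\ e^\delta/q]$. Hence, for fixed $\kappa>1$,

$$\lim_{d\to\infty}(a^*)^d=\frac{\kappa+1}{\kappa-1},\qquad\lim_{d\to\infty}d\,(1-\rho^*)=2\log\frac{\kappa+1}{\kappa-1}.\tag{36}$$

In particular, $a=1$ is the largest norm bound under which an unknown matrix can be tracked in every dimension.

*Remark 2:* Table I collects the results. In each row, $\rho$-tracking is possible if the index is below $1/q$. For $d\ge8$, it is impossible if the index exceeds $e^\delta/q$. The converse in the first row is Theorem 3 with $A_0=aI$. The converse in the second row assumes that some $A_0$ with $\|A_0\|<a$ has minimal polynomial $p$.

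**TABLE I. Tracking Thresholds Under $\|A\|\le a$**

| Additional knowledge | Index |
|---|---|
| The matrix $A$ (worst case over $A$) | $a/\sqrt\rho$ |
| A polynomial $p$ with $p(A)=0$ | $M_\rho(p)$ |
| None | $(a/\sqrt\rho)^{d+1}$ |

*Remark 3:* The factor $\min\{\bar a,\bar M\}$ cannot be deleted from (10). Fix $d\ge8$, and take $\kappa$ so close to one that $\log(1/q)>d\delta$. If $(a/\sqrt\rho)^d$ is slightly below $1/q$, then $q\bar M<1$ for $\mathcal K_a$, but (32) fails.

*Remark 4:* Observing $f_t(x_t)$ as well does not make more sets trackable. Against a deterministic algorithm, each loss can be shifted by a constant so that the observed value is zero. This changes neither the gradients nor the regret.

*Remark 5:* Switching among finitely many candidate models is a standard device in adaptive control [17], [18]. Least squares for explosive autoregressions was analyzed in [19]. In the present problem, the measurement error is proportional to the algorithm's own prediction error, so a constant lost in the analysis would move the threshold. Step 2 in the proof of Theorem 2 avoids such a loss.

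## III. Illustrative Examples

The values below are computed from the theorems.

*Example 1:* Let $\kappa=3$ and $d=1000$, so that $q=1/2$ and $\delta\approx0.0323$. Every known matrix with $\|A\|<2$ can be tracked. For an unknown matrix, Corollary 1 gives

$$1.00069\le a^*\le1.00073,\qquad0.99855\le\rho^*\le0.99862.$$

Now let $A_0$ be $1.001$ times the cyclic shift. Then $M_1(A_0)>2.7$, whereas $e^\delta/q<2.1$. By Theorem 3, a target expanding by only $0.1\%$ per round escapes every algorithm if its basis is slightly uncertain. A target following the known matrix $1.9I$ can be tracked.

*Example 2:* Let $A$ have minimal polynomial $(\lambda-1)^n$, with $n\le d$, so that the undisturbed minimizer moves polynomially in time. Then $M_\rho(A)=\rho^{-n/2}$. Theorem 1 gives $\|e_t\|=O(\lambda_0^t)$ for every $\lambda_0\in(q^{1/n},1)$. For $d\ge8$, Theorem 3 rules out every $\lambda_0<(qe^{-\delta})^{1/n}$ when the basis is uncertain. The rate $q^{1/n}$ was obtained in [8] for minimal-order linear algorithms. When the Hessians may change between rounds, it is thus the high-dimensional limit for all algorithms.

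## IV. Concluding Remarks

For smooth and strongly convex losses on $\mathbb R^d$, one gradient per round acts as a channel carrying about $\log\frac{\kappa+1}{\kappa-1}$ nats per coordinate. Comparing this rate with the growth of the uncertainty about the minimizer yields the thresholds in Table I. It also identifies, asymptotically in the dimension, the best forgetting factor for an unknown matrix with $\|A\|\le1$.

Several limitations remain. The correction $\delta$ is small relative to $\log(1/q)$ only when $d$ is large compared with $\kappa\log d$, or when $\kappa$ is close to one. The exact thresholds in a fixed dimension are not determined here. For general sets of matrices, the factor $\min\{\bar a,\bar M\}$ separates Theorem 2 from Theorem 3. Finally, Algorithm 2 establishes what is attainable but is not a practical method, since the constant in our proof grows exponentially with the number of cells. An efficient algorithm with the same threshold, and a converse for several gradients per round, are natural next problems.

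## Appendix

*Lemma A1 (see [21, Th. 2.1.12]):* If $f$ is $\sigma$-strongly convex and $L$-smooth on $\mathbb R^d$, with minimizer $x^*$, then

$$\langle\nabla f(x),x-x^*\rangle\ge\frac{\sigma L}{\sigma+L}\|x-x^*\|^2+\frac1{\sigma+L}\|\nabla f(x)\|^2.$$

*Lemma A2:* Let $\beta\sim\mathrm{Beta}(u,v)$ with $u,v>1$. Its density is at most $u+v-1$, and

$$\mathbb E\frac1\beta=\frac{u+v-1}{u-1},\qquad\mathbb E\frac1{1-\beta}=\frac{u+v-1}{v-1}.$$

*Proof:* The expectations are ratios of beta integrals. Let $\psi$ be the density, and put $k=u+v-2$. The function $\psi^{1/k}$ is a multiple of a weighted geometric mean of $x$ and $1-x$, so it is concave. It therefore lies above the tent function on $[0,1]$ with the same peak. Integrating the $k$th power gives $1\ge(\max\psi)/(k+1)$. ■

*Lemma A3:* Let $K\subset\mathbb R^n$ be a convex body, let $\Psi:\mathbb R^n\to\mathbb R^d$ be affine, and suppose that $R=\max_K\|\Psi\|>0$. For $\varrho>0$, the set $K'=\{\theta\in K:\|\Psi(\theta)\|\le\varrho\}$ satisfies $|K'|\le2n(\varrho/R)|K|$.

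*Proof:* We may assume that $\varrho<R$ and $K'$ is nonempty. Let $\theta_0$ attain $R$. The affine function $\varphi(\theta)=R-\langle\Psi(\theta_0),\Psi(\theta)\rangle/R$ vanishes at $\theta_0$ and takes values in $[R-\varrho,R+\varrho]$ on $K'$.

Put $\lambda=(R-\varrho)/(R+\varrho)$. The sets $\theta_0+\lambda^i(K'-\theta_0)$, $i\ge0$, lie in $K$. On the $i$th set, $\varphi$ takes values in $\lambda^i[R-\varrho,R+\varrho]$, so these sets overlap only in hyperplanes. Summing their volumes gives

$$|K'|\le(1-\lambda^n)|K|\le2n(\varrho/R)|K|.\qquad■$$
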